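# Finding Semirandom Independent Sets of Linear Size αn Takes Θ(1/α²) Random Neighbors, if Ternary Planted CSPs Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semirandom model of Feige and Kilian, an independent set $S$ of $\alpha n$ vertices is joined to the rest of the graph by random edges. An adversary then adds any edges that leave $S$ independent. Feige and Kilian observed that for constant $\alpha$, an independent set of size $\alpha n$ can be found efficiently once every vertex outside $S$ has a large enough constant number $d$ of random neighbors in $S$. We determine this number up to an absolute constant factor, assuming the three-letter analogue of the planted CSP conjecture of Feldman, Perkins and Vempala. It is $\Theta(1/\alpha^2)$.

The upper bound is unconditional and combines known ideas. Our main result is the conditional lower bound: for small constant $\alpha$ and $d\le c/\alpha^2$, no polynomial time algorithm finds even an independent set of size $C\alpha^2\ln(1/\alpha)\,n$, where $c$ and $C$ are absolute constants. In comparison, $d=O(1/\alpha)$ suffices in the purely random planted model, and $d=O(\ln(1/\alpha)/\alpha)$ lets exhaustive search place $S$ on a short list. So under the assumption, robustness has a quadratic computational cost, and the semidefinite programming bound of McKenzie, Mehta and Trevisan is optimal up to constants for independent sets of linear size.

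We also prove an unconditional lower bound against low degree polynomials, which allows $\alpha$ to tend slowly to zero.

## 1 Introduction

### 1.1 The cost of robustness

Semirandom models are meant to disqualify heuristics that depend on the fine statistics of one input distribution. They raise a basic question: how much more randomness does an algorithm need if it must also withstand an adversary?

For independent sets in dense graphs, the answer has turned out to be "very little". With edge probability $1/2$, efficient algorithms find a planted set of size about $\sqrt n$ in a random graph. They find one of size $n^{1/2+\epsilon}$ in the semirandom model of Feige and Kilian [8, 4]. Steinhardt [18] showed that below $\sqrt n$, even unbounded computation cannot identify the planted set from one of its vertices. This led him to ask whether robustness implies tractability: is everything that can be robustly identified also efficiently computable?

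We study the setting of the original paper [8], in which the independent set has linear size and the random edges are sparse. Under a hardness hypothesis for planted constraint satisfaction, the picture there is different. The adversary squares the number of random edges that each vertex needs, and the obstruction is purely computational.

### 1.2 Random and semirandom models

A semirandom graph $G$ on $n$ vertices is generated in three steps.

1. A uniformly random set $S$ of $k=\lfloor\alpha n\rfloor$ vertices is selected.
2. A random bipartite graph $G_{\min}$ is placed between $S$ and its complement $\bar S$.
3. An adversary, who sees $S$ and $G_{\min}$ and may toss coins, outputs any graph $G\supseteq G_{\min}$ in which $S$ is independent.

We consider the two choices of $G_{\min}$ that appear in [8].

- In the *$d$-neighbors model*, each vertex of $\bar S$ independently picks a uniformly random set of $d$ neighbors in $S$.
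- In the *binomial model*, each pair in $S\times\bar S$ is an edge independently with probability $p$. Here we write $d=p\alpha n$.

The *purely random* model has no adversary, and every pair not contained in $S$ is an edge with probability $p$. For that model, Feige and Ofek [9] find a maximum independent set in polynomial time once the constant $d$ exceeds a fixed multiple of $1/\alpha$.

**Notation:** "With high probability" means with probability $1-o(1)$ as $n\to\infty$. For $W\subseteq\bar S$, the set of neighbors of $W$ in $G_{\min}$ is $N_0(W)$. Throughout, $c=10^{-10}$ and $C$ is a sufficiently large absolute constant. We have not optimized either.

### 1.3 Planted constraint satisfaction

Let $x_1,\dots,x_m$ be variables over $\mathbb F_3$. A *literal* is an expression $x_i+b$ with $b\in\mathbb F_3$. A *clause* is a $K$-tuple of literals on distinct variables. Under an assignment $x\in\mathbb F_3^m$, a clause has a *value vector* in $\mathbb F_3^K$.

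Let $Q$ be a distribution on $\mathbb F_3^K$. A *$Q$-planted* clause for $x$ is obtained by choosing its variables uniformly, choosing $z\sim Q$ independently, and setting the shifts so that the value vector is $z$. We call $Q$ *$j$-wise uniform* if every $j$ of its coordinates are uniformly distributed.

**Hypothesis P.** *Fix integers $K\ge\tau\ge3$, a constant $\epsilon>0$, and a $(\tau-1)$-wise uniform distribution $Q_0$ on $\mathbb F_3^K$. Let $Q$ be the equal mixture of $Q_0$ and the uniform distribution. Suppose a randomized polynomial time algorithm receives $m^{\tau/2-\epsilon}$ independent clauses. Then there are only finitely many $m$ for which it both accepts $Q$-planted clauses with probability at least $2/3$, for every $x$, and rejects uniformly random clauses with probability at least $2/3$.*

This is the three-letter analogue of Conjecture 1.5 of Feldman, Perkins and Vempala [10], which is stated for Boolean variables and supported there by lower bounds for statistical algorithms. As in [10], the uniform clauses are mixed in to rule out Gaussian elimination. Matching sum-of-squares lower bounds for the related refutation problem hold over every finite alphabet [15]. We do not know how to derive the three-letter version from the Boolean one.

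### 1.4 Our results

We first quantify the remark on the $d$-neighbors model in [8].

**Theorem 1** *Let $0<\alpha<1$ be constant and let $d\ge C/\alpha^2$. In the $d$-neighbors model there is a polynomial time algorithm that outputs at most $n$ independent sets, and against every adversary $S$ is among them with high probability.*

Our main theorem shows that, under Hypothesis P, this dependence on $\alpha$ cannot be improved, even if we settle for a much smaller independent set.

**Theorem 2** *Assume Hypothesis P. Let $\alpha>0$ be a sufficiently small constant and let $d\le c/\alpha^2$. In both the $d$-neighbors model and the binomial model, there is an adversary against which every randomized polynomial time algorithm fails, with high probability, to find an independent set of size $C\alpha^2\ln(1/\alpha)\,n$.*

In the binomial model, McKenzie, Mehta and Trevisan [17] find an independent set of size $0.99k$ when $k\ge Cn^{2/3}/p^{1/3}$. The condition of Theorem 2 reads $\alpha n\le c^{1/3}n^{2/3}/p^{1/3}$. Thus, for small constant $\alpha$ and under Hypothesis P, their bound is the best possible for any polynomial time algorithm, up to a constant factor.

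The hardness is not caused by a lack of information about $S$.

**Proposition 3** *Let $0<\alpha\le1/2$ be constant and let $d\ge C\ln(1/\alpha)/\alpha$. In the $d$-neighbors model, exhaustive search produces fewer than $2/\alpha$ independent sets, and against every adversary $S$ is among them with high probability.*

Under Hypothesis P, then, robustness does not imply tractability for $d$ between $C\ln(1/\alpha)/\alpha$ and $c/\alpha^2$.

For tests given by low degree polynomials we need no hypothesis, and the parameters may vary with $n$.

**Theorem 4** *Let $\alpha=\alpha(n)$ and $d=d(n)$ satisfy*
$$1/\alpha\le d\le c/\alpha^2\qquad\text{and}\qquad(\alpha d)^2\ln d=o(\ln n).\tag{1}$$
*There are distributions $\mathcal P$ and $\mathcal N$ on $n$-vertex graphs with the following properties.*

1. *$\mathcal P$ is within total variation distance $o(1)$ of a semirandom distribution in which $|S|$ is a random number between $\alpha n$ and $2\alpha n$. This holds for the $\lfloor d\rfloor$-neighbors model and for the binomial model with $p=d/\alpha n$.*
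2. *With high probability, a graph from $\mathcal N$ has no independent set of size $n\ln d/d$.*
3. *Every polynomial $f$ of degree at most $n^{c/(\alpha d)^2}$ in the entries of the adjacency matrix satisfies $|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal N}f|\le o(1)\sqrt{\operatorname{Var}_{\mathcal N}f}$.*

For example, take $p=2\ln n/\alpha n$, a density at which the algorithm of [8] succeeds for every constant $\alpha$. The algorithm of [17] applies down to $\alpha$ of order $(\ln n)^{-1/2}$. Theorem 4 applies at $\alpha=(\ln n)^{-1/2-\epsilon}$ for every fixed $0<\epsilon<1/2$, with degree $\exp(\Omega((\ln n)^{2\epsilon}))$.

### 1.5 Techniques and related work

Feige and Kilian [8] proved that finding an independent set of size $\alpha n$ is NP-hard in the binomial model when $d<(1-\epsilon)\ln n$. Their adversary hides a hard instance on isolated vertices of $G_{\min}$. The $d$-neighbors model has no such vertices in $\bar S$, and we know of no earlier lower bound for it. We do reuse their idea of an adversary that imitates the output of a reduction and joins every unused vertex to all others.

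Later work has concentrated on algorithms [5, 17, 4, 3, 12]. The last two of these papers come within logarithmic factors of $\sqrt n$ at $p=1/2$, against an adversary who may not add edges between $S$ and $\bar S$. The low degree lower bounds of [4] concern a certification problem on which their algorithm relies. They do not concern the semirandom problem itself, and [3] shows that certification can sometimes be bypassed.

Theorem 1 joins the semidefinite program of [17] to a version of the last two phases of the algorithm of [8]. Proposition 3 adapts the intersection argument in [18]. The new ideas are in the lower bound.

Its starting point is a conflict graph [7] built from a random formula, as in Feige's reductions from random conjunctions [6]. Each vertex makes a claim about a hidden assignment, contradictory claims are adjacent, and $S$ consists of the correct claims. For this graph to contain $G_{\min}$, a wrong claim needs about $d$ unrelated reasons for being wrong, one for each random neighbor. The usual way to hide the assignment is to make these reasons pairwise independent [1, 15]. But then Chebyshev's inequality says that only an $O(1/d)$ fraction of the claims are correct. This approach stops at $d\approx1/\alpha$, the bound for the purely random model.

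To get past it, we let each reason be a disjunction of $q$ statements, each about $q-1$ out of $q$ literals. Using a Hamming-type code, we make this disjunction the union of two events. One is common and has Fourier degree $q$. The other has probability about $1/q$ and smaller degree. A related phenomenon, which suggested the construction, is that parity can be approximated by a DNF whose terms omit some variables (Blais and Tan [2]).

Because a literal is omitted, $m^{q-1/2}$ clauses suffice for every statement to occur many times. With so few clauses, correlations of degree $2q$ should be undetectable. The common events may therefore be strongly correlated in pairs. Chebyshev's inequality constrains only the rare events, of which about $d/q$ occur in a typical clause. The fraction of correct claims can then be about $\min(1/q,\,q/d)$, which is $1/\sqrt d$ for the best choice of $q$.

## 2 Finding the independent set

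In this section we ignore rounding and write $k=\alpha n$. Surplus random neighbors can be attributed to the adversary, so we may assume that $d$ is a constant.

### 2.1 Preliminaries

We use two routine properties of the $d$-neighbors model, proved in Appendix A. The second is the analogue of a lemma of [17], which follows Guédon and Vershynin [11].

**Lemma 5** *Let $d\ge\max(10,1/\alpha)$. With high probability, every $W\subseteq\bar S$ with $|N_0(W)|<k/4$ satisfies $|N_0(W)|\ge d|W|/8$.*

The condition $|N_0(W)|<k/4$ passes to subsets of $W$. By Hall's theorem, the vertices of such a $W$ can be given pairwise disjoint sets of $\lfloor d/8\rfloor$ neighbors each. We call these *private* neighbors.

**Lemma 6** *With high probability, all unit vectors $(z_v)$ that are orthogonal along the edges of $G_{\min}$ satisfy $\sum_{s\in S,\,v\in\bar S}\langle z_s,z_v\rangle\le4nk/\sqrt d$.*

### 2.2 The algorithm

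> 1. Find unit vectors $z_v$, orthogonal along the edges of $G$, that maximize $\sum_{v,v'}\langle z_v,z_{v'}\rangle$ up to additive error 1.
> 2. For each vertex $s$:
>
>    (a) Let $T=\{v:\langle z_s,z_v\rangle>3/4\}$.
>
>    (b) Let $b=\lceil10/\alpha\rceil$. Using maximum flow, find a largest set $M$ of edges between $T$ and $\bar T$ with degrees at most $b$ in $T$ and at most 1 in $\bar T$. Let $I$ be the set of vertices of $T$ whose degree in $M$ is less than $b$.
>
>    (c) Let $U$ be the set of vertices with no neighbor in $I$. Maximize $\sum_{v\in U}y_v$ over $y\in[0,1]^U$, subject to $y_v+y_{v'}\le1$ on edges. If the solution is the indicator vector of a set, output that set.

*Figure 1: The algorithm for Theorem 1.*

**Proof of Theorem 1:** Assume the conclusions of Lemmata 5 and 6, and take $C\ge480^2$. The bound of Lemma 6 is then at most $k^2/120$.

Replacing all the vectors of $S$ by one new vector, orthogonal to the others, gives another feasible solution to Step 1. Comparing the two objective values,
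$$\sum_{s,s'\in S}(1-\langle z_s,z_{s'}\rangle)\le2\sum_{s\in S,\,v\in\bar S}\langle z_s,z_v\rangle+1\le k^2/40.$$
So for some $s\in S$ we have $|T\cap S|\ge0.9k$. Fix this $s$. The set $T$ is independent, because two vectors at angle less than $\pi/4$ from $z_s$ are not orthogonal.

Let $W=T\setminus S$. Then $N_0(W)\subseteq S\setminus T$ has at most $0.1k$ elements, so each vertex of $W$ has $b$ private neighbors in $S\setminus T$. No edge from $T\cap S$ ends at these neighbors. Hence the edges of $M$ at $W$ may be replaced by the private ones, and by maximality every vertex of $W$ has degree $b$ in $M$. At most $n/b\le0.1k$ vertices have degree $b$. Thus $I\subseteq S$ and $|I|\ge0.8k$.

Now $S\subseteq U$, and $W'=U\setminus S$ satisfies $N_0(W')\subseteq S\setminus I$. So each $v\in W'$ has two private neighbors $s_1,s_2\in S$, and every feasible $y$ satisfies $y_v+y_{s_1}+y_{s_2}\le2-y_v$. The objective in (c) is therefore at most $k-\sum_{v\in W'}y_v$. The indicator vector of $S$ is its only maximizer. $\square$

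### 2.3 Exhaustive search

**Proof of Proposition 3:** Put $j=\lceil k/4\rceil$. The probability that $G_{\min}$ has no edge between some $j$ vertices of $\bar S$ and some set of at least $\alpha k/4$ vertices of $S$ is at most $2^k(4e/\alpha)^je^{-\alpha dj/4}=o(1)$. Assume that this does not happen, and assume the conclusion of Lemma 5.

Let $T\ne S$ be an independent set of size $k$, and let $W=T\setminus S$. Then $|N_0(W)|\le|S\setminus T|=|W|$, so Lemma 5 forces $|W|\ge k/4$. Hence $|T\cap S|<\alpha k/4$.

Output every independent $k$-set that meets each other independent $k$-set in fewer than $\alpha k/4$ vertices. This list contains $S$. If it had $i=\lceil2/\alpha\rceil$ members, they would cover at least $ik-\binom i2\alpha k/4\ge5ik/8>n$ vertices, which is impossible. $\square$

## 3 Hardness

### 3.1 Parameters

Let $\alpha$ and $d$ satisfy (1). Put $\ell=\lfloor1/(2000\alpha)\rfloor$, and let $q=3^r$ be the least power of 3 with $q\ell\ge4d$. Set
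$$u=q\ell,\qquad K=q-1+3uq,\qquad m=m(n)=\lceil n^{1/(q-1/2)}\rceil.$$
We have $1/(4000\ell)\le\alpha\le1/(2000\ell)$. The first part of (1) then gives
$$8000\le q\le\ell,\qquad q\le48000\,\alpha d,\qquad4d\le u<12d.$$
The second part gives $q^2\ln u=o(\ln n)$. Since $\ln m\ge(\ln n)/q$ and $K\le u^2$, it follows that
$$K^q=m^{o(1)},\qquad\ln n=m^{o(1)},\qquad m^{q-1/2-o(1)}\le n\le m^{q-1/2}.\tag{2}$$
In particular $3^q$, $u$ and $1/\alpha$ are all $m^{o(1)}$. For Theorem 2, the numbers $\ell,q,u,K$ are simply constants.

### 3.2 The clause graph

Let $F=\mathbb F_3^r$. A *head* is a tuple $h=(h_j)_{j\in F\setminus\{0\}}$ of $q-1$ literals on distinct variables. A *column* is a tuple $e=(e_a)_{a\in F}$ of $q$ literals on distinct variables. We read a clause as one head followed by $3u$ columns, and call these its *blocks*.

For $a\in F$, *face $a$* of a column $e$ is the head $(e_{a+j})_{j\in F\setminus\{0\}}$. Two heads are *close* if they have the same variables in the same order and differ in exactly one shift.

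**Definition 1** *Let $\Phi$ be a list of at most $n$ clauses. The graph $\Gamma(\Phi)$ has one vertex for each clause. Two clauses are adjacent if the head of one is a face of a column of the other, or if their heads are close. The graph $\Gamma_n(\Phi)$ is obtained by adding vertices adjacent to everything until there are $n$ vertices, and then labeling the vertices uniformly at random.*

The graph is defined without reference to an assignment. To analyze it, fix $x$ and identify literals with their values. Define
$$\sigma(h)=\sum_{j\ne0}h_j\,j\in F,\qquad\sigma(e)=\sum_ae_a\,a\in F,\qquad g(e)=\sum_ae_a\in\mathbb F_3.$$
A head is *true* if $\sigma(h)=0$, and *false* otherwise. A column is

- *single* if $g(e)\ne0$,
- *full* if $g(e)=0$ and $\sigma(e)=0$,
- *empty* if $g(e)=0$ and $\sigma(e)\ne0$.

We call these five classes the *types* of blocks.

**Lemma 7** *A single column has exactly one true face. All faces of a full column are true, and no face of an empty column is true.*

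**Proof:** The value of $\sigma$ on face $a$ is $\sum_{a'}e_{a'}(a'-a)=\sigma(e)-g(e)a$. $\square$

**Definition 2** *A clause is* good *if its head is true and all its columns are empty. Otherwise it is* bad. *A bad clause is* regular *if it has at least $u$ single columns, and* exceptional *otherwise.*

Close heads have different values of $\sigma$. Together with Lemma 7, this shows that the good clauses form an independent set.

We associate with each bad clause a true head, its *anchor*. If the clause has a false head $h$, the anchor is obtained from $h$ by subtracting 1 from the literal in position $\sigma(h)$. Otherwise some column is not empty, and the anchor is the first true face of the first such column. In both cases, the clause is adjacent to every clause whose head is its anchor.

### 3.3 The planting distribution

Let $A$ be the number of columns of a clause with $g=0$, and let $B$ be the number of full columns. Put $\Psi=qB-A$ and $\rho=(q-1)/(24u)$. Note that $1/(25\ell)\le\rho\le1/(24q)$.

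To sample a value vector from $Q_0$, first choose a row of the following table.

| head | $A$ | $B$ | $\Psi$ | probability |
|---|---|---|---|---|
| true | $3u$ | $0$ | $-3u$ | $\rho$ |
| true | $2u$ | $5\ell$ | $3u$ | $\rho$ |
| true | $0$ | $0$ | $0$ | $3\rho$ |
| true | $u$ | $\ell$ | $0$ | $1/q-5\rho$ |
| false | $2u$ | $3\ell$ | $u$ | $3\rho$ |
| false | $u$ | $0$ | $-u$ | $3\rho$ |
| false | $0$ | $0$ | $0$ | $3\rho$ |
| false | $u$ | $\ell$ | $0$ | $1-1/q-9\rho$ |

Next, choose uniformly which $B$ columns are full and which $A-B$ are empty. The rest are single. Finally, choose the values of each block independently and uniformly among those of its type.

The first row gives a good clause, and every other row gives a regular one. Let $Q$ be the equal mixture of $Q_0$ and the uniform distribution.

**Lemma 8** *$Q_0$ is $(2q-1)$-wise uniform.*

**Proof:** Let $\omega=e^{2\pi i/3}$. The *weight* of a character $z\mapsto\omega^{\xi\cdot z}$ is the number of nonzero coordinates of $\xi$. We must show that no character of weight between 1 and $2q-1$ occurs in the Fourier expansion of $Q_0$.

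Define a function $\eta$ of the head, and functions $\chi,\psi$ of a column, by
$$\eta=q\mathbf 1[\text{true}]-1=\sum_{\lambda\in F\setminus\{0\}}\omega^{\lambda\cdot\sigma(h)},\qquad\chi=3\cdot\mathbf 1[g=0]-1=\omega^{g}+\omega^{2g},$$
$$\psi=q\mathbf 1[\text{full}]-\mathbf 1[g=0]=\frac13\sum_{b\in\mathbb F_3}\ \sum_{\lambda\in F\setminus\{0\}}\omega^{bg+\lambda\cdot\sigma(e)}.$$
A nonconstant affine function on $F$ is nonzero at exactly $2q/3$ points. So the characters in $\eta$ and $\psi$ have weight $2q/3$. Those in $\chi$ have weight $q$.

Write $\chi_i,\psi_i$ for these functions of the $i$th column. The probability $Q_0(z)$ depends only on the types of the blocks. It is therefore a linear combination of products with one factor from $\{1,\eta\}$ and one factor from each $\{1,\chi_i,\psi_i\}$. Distinct products involve disjoint sets of characters. So they are orthogonal, and the coefficient of a product vanishes if its expectation under $Q_0$ does.

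The nonconstant products of weight less than $2q$ are
$$\eta,\quad\chi_i,\quad\psi_i,\quad\eta\chi_i,\quad\eta\psi_i,\quad\chi_i\psi_j,\quad\psi_i\psi_j\qquad(i\ne j).$$
The columns are exchangeable, so it suffices to treat the sum of each family over its indices.

The head is true with probability $1/q$, so $\mathbb E\eta=0$. We have $\sum_i\chi_i=3(A-u)$ and $\sum_i\psi_i=\Psi$. By the table, $A-u$ and $\Psi$ have mean zero conditioned on either type of head. This settles the first five families.

For the sixth, $\chi_i\psi_i=2\psi_i$, and hence
$$\mathbb E\sum_{i\ne j}\chi_i\psi_j=\mathbb E[3(A-u)\Psi-2\Psi]=3\,\mathbb E[A\Psi]=3(-9+6+6-3)u^2\rho=0.$$

For the last, the table gives $\mathbb E\Psi^2=24u^2\rho=u(q-1)$. Since $\mathbb EA=u$ and $\mathbb EB=u/q$, we also have
$$\mathbb E\sum_i\psi_i^2=\mathbb E[(q-1)^2B+A-B]=u(q-1).$$
Subtracting gives $\mathbb E\sum_{i\ne j}\psi_i\psi_j=0$. $\square$

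The products $\chi_i\chi_j$ have weight $2q$, so we did not need their expectations to vanish. This is the freedom described in Section 1.5.

A *disjoint tuple* is a sequence of $u$ true heads, no two of which share a variable.

**Lemma 9** *A $Q$-planted clause has the following properties.*

1. *It is good with probability $\pi$, where $40\alpha\le\pi\le1/2$. Conditioned on being good, its head is a uniformly random true head.*
2. *Conditioned on being regular, the true faces of its first $u$ single columns form a uniformly random disjoint tuple.*
3. *Conditioned on being bad, it is exceptional with probability at most $e^{-2u/3}$. Conditioned on being exceptional, its anchor is a uniformly random true head.*

**Proof:** We have $\rho/2\le\pi\le\rho/2+3^{-3u}$ and $\rho/2\ge1/(50\ell)\ge40\alpha$. Exceptional clauses come only from the uniform half of $Q$. There the number of single columns is binomial with parameters $3u$ and $2/3$. By Hoeffding's inequality it is less than $u$ with probability at most $e^{-2u/3}$. This proves the numerical claims.

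For the claims of uniformity, condition on $\sigma$ of the head and on $(g,\sigma)$ of every column. The variables remain a uniformly random tuple of distinct variables. Independently of them and of each other, the value vectors of the blocks are uniform subject to the conditioning.

If face $a$ of a column is true, then passing to this face maps the possible value vectors of the column bijectively onto the value vectors of true heads. Indeed, the omitted value is determined by $g$, and then $\sigma(e)=g(e)a$ holds automatically. Similarly, subtracting 1 in position $\sigma(h)$ maps the possible value vectors of a false head bijectively onto those of true heads. Given $x$, a head is determined by its variables and its values. The three claims follow. $\square$

### 3.4 Planted formulas give semirandom graphs

We now show that the adversary can turn a truly random $G_{\min}$ into the graph of a planted formula.

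**Lemma 10** *Let $\alpha n/2\le k\le2\alpha n$ and $0\le w\le n/10$. Let $\Phi$ consist of independent $Q$-planted clauses, $k$ of them conditioned to be good and $w$ conditioned to be bad. Let $|S|=k$, and let $G_{\min}$ come from the $d'$-neighbors model with $d'\le d$, or from the binomial model with $p\le d/\alpha n$. Then some adversary outputs a graph within total variation distance $o(1)$ of $\Gamma_n(\Phi)$. The bound is uniform in $k$ and $w$.*

**Proof:** Translating the assignment and the shifts together preserves adjacency. So the distribution of $\Gamma_n(\Phi)$ does not depend on $x$, and the adversary may fix any $x$.

The adversary will give the good clauses to the vertices of $S$ and the bad clauses to some vertices of $\bar S$. It first orders the vertices at random, and uses this order for all arbitrary choices. If an event asserted below to hold with high probability fails, it outputs $G_{\min}$.

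*Step 1: equalizing the degrees.* Call $v\in\bar S$ *light* if its degree in $G_{\min}$ is at most $u$. Its expected degree is at most $2d\le u/2$, so vertices are light independently with probability at least $1/2$. With high probability there are at least $n/3$ light vertices. Select two disjoint pools $P_1,P_2$ of $\lfloor n/6\rfloor$ light vertices, without looking at their neighborhoods.

For each $v$ in a pool, extend its neighborhood at random to $u$ vertices of $S$, and order them at random. The resulting tuples $R_v$ are independent, and each is a uniformly random tuple of $u$ distinct vertices of $S$.

*Step 2: drawing the good and exceptional clauses.* Draw the $k$ good clauses. Draw the number $w_1$ of exceptional clauses among $w$ bad ones, and draw those $w_1$ clauses.

Let $H\le(3m)^{q-1}$ be the number of true heads, and put $\mu=k/H$. By (2), $\mu\ge m^{1/2-o(1)}$. By Lemma 9, the number $\mu_h$ of good clauses with a given true head $h$ is binomial with mean $\mu$. The number of exceptional clauses with anchor $h$ is binomial with mean at most
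$$(n/k)e^{-2u/3}\mu\le ue^{-2u/3}\mu\le\mu/(8u^2).$$
Apply Chernoff bounds and a union bound over $h$, using $\ln n=m^{o(1)}$. With high probability, every true head $h$ satisfies $\mu_h\ge(1-m^{-1/5})\mu$ and is the anchor of at most $\mu/(4u^2)$ exceptional clauses. In particular $w_1\le k/(4u^2)$.

*Step 3: placing these clauses.* Scan $P_1$, keeping a vertex $v$ if $R_v$ is disjoint from the tuples kept so far, until $w_1$ vertices have been kept. The kept tuples cover at most $k/(4u)$ vertices, so each scanned vertex is kept with conditional probability at least $3/4$. As $w_1\le|P_1|/2$, the scan succeeds with high probability.

Give the $i$th exceptional clause to the $i$th kept vertex $v$. Give the vertices of $R_v$ unused good clauses whose head is the anchor of that clause. This uses at most $\mu/(4u)$ good clauses with any one head, so enough are available. Distribute the remaining good clauses arbitrarily, one to each remaining vertex of $S$.

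*Step 4: placing the regular clauses.* The tuples of $P_2$ have not yet been examined. For $v\in P_2$, let $(h_1,\dots,h_u)$ be the heads of the clauses on $R_v$. If this is not a disjoint tuple, reject $v$. Otherwise accept $v$ with probability $\prod_i(\mu_*/\mu_{h_i})$, where $\mu_*$ is the minimum of $\mu_h$ over true heads.

Every disjoint tuple is seen and accepted with the same probability, namely
$$\frac{\mu_*^u}{k(k-1)\cdots(k-u+1)}.$$
There are at least $(1-u^2q^2/m)H^u$ disjoint tuples. So $v$ is accepted with probability at least $(1-u^2q^2/m)(1-m^{-1/5})^u=1-o(1)$. With high probability, at least $n/10$ vertices of $P_2$ are accepted.

For each of the first $w-w_1$ accepted vertices, draw a regular clause conditioned on the true faces of its first $u$ single columns being $(h_1,\dots,h_u)$. Accepted tuples are independent and uniform. So by Lemma 9, these clauses are independent regular clauses with exactly the right distribution, whatever happened in the earlier steps.

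*Step 5: the output.* Join the vertices that hold clauses according to Definition 1. Join every other vertex to all vertices.

The set $S$ is independent, because it holds only good clauses. A vertex $v\in\bar S$ that holds a clause is adjacent to all of $R_v$. This is by the anchor if the clause is exceptional, and by the faces if it is regular. The other vertices of $\bar S$ are adjacent to everything. Hence the output contains $G_{\min}$, and the adversary is legal.

Apart from failure events of total probability $o(1)$, the clauses are distributed as $\Phi$. So the isomorphism class of the output is within $o(1)$ of that of $\Gamma_n(\Phi)$. Both graph distributions are invariant under relabeling, so the same bound holds for labeled graphs. $\square$

### 3.5 Uniform formulas give no large independent set

**Lemma 11** *Let $\Phi$ consist of $N=\lfloor n/10\rfloor$ independent uniformly random clauses. With high probability, $\Gamma(\Phi)$ has no independent set of size $n\ln d/(10d)$.*

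**Proof:** Put $\gamma=\ln u/u\le\ln d/d$. It suffices to exclude independent sets of size at least $\gamma N$.

Let $H'\le(3m)^{q-1}$ be the number of all heads. By (2), $N/H'\ge m^{1/2-o(1)}$. So with high probability no head belongs to more than $2N/H'$ clauses. The heads of an independent set $I$ with $|I|\ge\gamma N$ then form a set $Y$ with $|Y|\ge\gamma H'/2$.

Say that a clause *avoids* $Y$ if none of its columns has its face 0 in $Y$. The head of a clause shares no variable with its own columns, so independence implies that every clause of $I$ avoids $Y$.

Fix a set $Y$ of at least $\gamma H'/2$ heads. If the blocks of a clause were chosen independently, it would avoid $Y$ with probability at most $(1-\gamma/2)^{3u}\le u^{-3/2}$. A uniform clause is obtained by conditioning on the blocks sharing no variable, an event of probability at least $1-K^2/m\ge1/2$. So it avoids $Y$ with probability at most $2u^{-3/2}\le\gamma/2$.

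By a Chernoff bound, the probability that at least $\gamma N$ clauses avoid $Y$ is at most $e^{-\gamma N/6}$. There are at most $2^{H'}$ sets $Y$, and $H'=o(\gamma N)$. A union bound completes the proof. $\square$

### 3.6 The reduction

**Proof of Theorem 2:** Let $\alpha\le c$, and carry out the construction with $d=c/\alpha^2$, so that (1) holds. Lemma 10 covers all smaller numbers of random neighbors as well. Call an independent set in an $n$-vertex graph *large* if it has at least $n\ln d/d$ vertices. For $C\ge2/c$, sets of the size stated in the theorem are large.

Let $k=\lfloor\alpha n\rfloor$. Consider a sequence of independent $Q$-planted clauses, and let $\Phi^*$ be its shortest prefix with $k$ good clauses. Since $\pi\ge40\alpha$, with high probability $|\Phi^*|\le n/10$. Given its number $w$ of bad clauses, $\Phi^*$ is distributed as in Lemma 10, up to order. Our adversary samples $w$ and then acts as in that lemma. (If $w>n/10$, it outputs $G_{\min}$.) Its output is within $o(1)$ of $\Gamma_n(\Phi^*)$.

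Suppose that for some $\delta>0$ and infinitely many $n$, a polynomial time algorithm finds a large independent set against this adversary with probability at least $\delta$. We construct a test for formulas on $m$ variables.

Let $n_1=\lfloor m^{q-1/2}\rfloor$. The test takes $\lceil4/\delta\rceil$ batches of $\lfloor n_1/10\rfloor$ clauses each. For every $n$ with $m(n)=m$, and every prefix $\Phi$ of a batch with $|\Phi|\le n/10$, it runs the algorithm on $\Gamma_n(\Phi)$. It accepts if some run returns a large independent set. This takes polynomial time, and for large $m$ it uses fewer than $m^{q-1/4}$ clauses.

Suppose the clauses are uniform. For large $m$, every $n$ considered lies between $n_1/2$ and $n_1$. By Lemma 11, applied with $n_1$, with high probability none of the graphs has a large independent set. So the test rejects.

Suppose the clauses are $Q$-planted, for any $x$, and $m=m(n)$ for one of the infinitely many values of $n$ above. In each batch, $\Phi^*$ is among the prefixes tried with high probability. So each batch independently leads to acceptance with probability at least $\delta-o(1)\ge\delta/2$. The test accepts with probability at least $1-e^{-2}>2/3$.

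By Lemma 8, this contradicts Hypothesis P with $\tau=2q$ and $\epsilon=1/4$. $\square$

## 4 An unconditional bound for low degree polynomials

We use the low degree likelihood ratio method [14, 16]. The calculation also shows directly that low degree tests fail on the formulas to which we applied Hypothesis P.

**Proof of Theorem 4:** Let $N=\lceil1.5\,\alpha n/\pi\rceil\le n/10$. Let $\mathcal P$ be the distribution of $\Gamma_n(\Phi)$ when $x$ is uniform and $\Phi$ consists of $N$ independent $Q$-planted clauses. Let $\mathcal N$ be its distribution when the $N$ clauses are uniform.

In the planted case, with high probability the number of good clauses lies between $\alpha n$ and $2\alpha n$. Conditioning on this number and applying Lemma 10 gives property 1. Lemma 11 gives property 2.

For property 3, let $1+\Delta_x$ be the likelihood ratio of a $Q$-planted clause for $x$ with respect to a uniform clause. The likelihood ratio of the formula $\Phi=(\varphi_1,\dots,\varphi_N)$ is
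$$\sum_{J\subseteq[N]}L_J,\qquad L_J=\mathbb E_x\prod_{i\in J}\Delta_x(\varphi_i).$$
Under the uniform distribution, $L_J$ is orthogonal to every function that does not depend on some clause of $J$. In particular the $L_J$ are mutually orthogonal. Moreover,
$$\|L_J\|^2=\mathbb E_{x,x'}\,\kappa^{|J|},\qquad\text{where }\kappa=\mathbb E_\varphi[\Delta_x(\varphi)\Delta_{x'}(\varphi)]$$
and $x,x'$ are independent and uniform.

Let $f$ have degree at most $D=\lfloor m^{1/(4q)}\rfloor$. This covers the degrees in the theorem, since $m^{1/(4q)}\ge n^{1/(4q^2)}\ge n^{c/(\alpha d)^2}$. Average $f(\Gamma_n(\Phi))$ over the labeling of the vertices. This preserves both expectations and does not increase the variance. An edge depends on at most two clauses, so the average is a sum of functions of at most $2D$ clauses each. By the Cauchy–Schwarz inequality,
$$|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal N}f|^2\le\operatorname{Var}_{\mathcal N}f\cdot\sum_{j=1}^{2D}N^j\,\mathbb E\kappa^j.\tag{3}$$

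Write $3^KQ(z)=\sum_\xi\hat Q(\xi)\omega^{\xi\cdot z}$. Then $|\hat Q(\xi)|\le1$, and by Lemma 8 every $\xi\ne0$ with $\hat Q(\xi)\ne0$ has weight at least $2q$. Averaging over the shifts of $\varphi$ gives
$$\kappa=\sum_{\xi\ne0}|\hat Q(\xi)|^2\ \mathbb E_I\,\omega^{\xi\cdot y_I},$$
where $y=x-x'$ and $I$ is a uniform $K$-tuple of distinct indices. Since $y$ is uniform,
$$\mathbb E\kappa^j=\sum_{\xi^1,\dots,\xi^j\ne0}\ \prod_{i=1}^j|\hat Q(\xi^i)|^2\cdot\Pr\Big[\text{the linear form }\sum_i\xi^i\cdot y_{I^i}\text{ is identically zero}\Big],$$
where $I^1,\dots,I^j$ are independent.

Let $t\le2DK$ be the total weight of $\xi^1,\dots,\xi^j$. Reveal the indices in these $t$ positions one at a time. For the form to vanish, no index may occur exactly once, so at least $t/2$ positions must repeat an earlier index. Each position does so with conditional probability at most $t/(m-K)\le2t/m<1$. The probability above is therefore at most
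$$2^t(2t/m)^{t/2}\le\beta^t,\qquad\beta=4\sqrt{DK/m}.$$

There are at most $(2K)^s$ vectors $\xi$ of weight $s$, and $2K\beta\le1/2$ for large $n$. Thus
$$\mathbb E\kappa^j\le\Big(\sum_{s\ge2q}(2K\beta)^s\Big)^j\le\big(2(64K^3D/m)^q\big)^j.$$
By (2),
$$N\cdot2(64K^3D/m)^q\le2m^{-1/2}(64K^3)^qD^q\le m^{-1/4+o(1)}.$$
So the sum in (3) is $o(1)$. $\square$

## 5 Conclusions

Feige and Kilian identified semidefinite programming as the tool that copes with their adversary. For independent sets of linear size, and under Hypothesis P, no efficient method improves on it by more than a constant factor in the number of random edges required. We mention three questions.

First, can the hypothesis be replaced by its Boolean version, or by the hardness of noisy XOR? Lemma 8 uses the third letter in an essential way. Over $\mathbb F_2$ the characters in $\eta$ and $\psi$ would have weight $q/2$, and the products $\eta\psi_i\psi_j$ would become detectable.

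Second, what is the threshold when $\alpha$ is polynomially small? Our construction exceeds $d=1/\alpha$ by a factor that is $o(\sqrt{\ln n})$, so it is compatible with an algorithm for $d=\mathrm{polylog}(n)/\alpha$. It says nothing about $p=1/2$.

Third, our adversary adds many edges between $S$ and $\bar S$. Our lower bounds do not apply to the weaker adversary of [5, 18], who controls only the edges inside $\bar S$. The exact threshold in that model may well be different.

## A Technical lemmata

### A.1 Expansion

**Proof of Lemma 5:** Let $j_0=\lceil2k/d\rceil$. It suffices to show that every set of $j\le j_0$ vertices of $\bar S$ has at least $dj/8$ neighbors, because larger sets then have at least $k/4$.

Put $\beta=dj/(8k)$, which is at most $1/3$ for large $n$. The probability that some $j$ vertices have all their neighbors in some set of $\lfloor\beta k\rfloor$ vertices is at most
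$$\Big(\frac{en}j\Big)^j\Big(\frac e\beta\Big)^{\beta k}\beta^{dj}\le\big(d^2e^{d/8}\beta^{7d/8-1}\big)^j\le\beta^j.$$
The first inequality uses $n/j=d/(8\alpha\beta)$ and $1/\alpha\le d$. The second uses $d\ge10$ and $\beta\le1/3$. Finally, $\sum_{j\ge1}\min\{1/3,\,dj/(8k)\}^j=o(1)$. $\square$

### A.2 The inner product bound

**Proof of Lemma 6:** For $v\in\bar S$ and $s\in S$, let $M_{vs}=\mathbf 1[s\in N_0(\{v\})]-d/k$. Fix a sign vector $y\in\{\pm1\}^n$. Then $\sum M_{vs}y_vy_s$ is a sum of $n-k$ independent terms. Each is a centered sum of $d$ samples, drawn without replacement from a population of $\pm1$ values.

Sampling without replacement does not increase the moment generating function [13]. So the sum exceeds $2n\sqrt d$ with probability at most $\exp(-4n^2d/(2nd))=e^{-2n}$. By a union bound, with high probability it is at most $2n\sqrt d$ for all $2^n$ sign vectors.

Grothendieck's inequality says that replacing the signs by unit vectors increases the maximum by a factor less than 2. Hence $|\sum M_{vs}\langle z_v,z_s\rangle|\le4n\sqrt d$ for all unit vectors. If they are orthogonal along the edges of $G_{\min}$, the left side equals $(d/k)\,|\sum_{v,s}\langle z_v,z_s\rangle|$, and the lemma follows. $\square$
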